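# Optimal regret for empirical Bayes on overlapping groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the compound decision problem, $n$ normal means are estimated from one observation each, and the benchmark is the best rule common to all coordinates. Deciding which coordinates should share a rule is known as the problem of relevance. We show that one does not have to decide. For bounded means and any $m$ overlapping groups of coordinates, a single polynomial-time estimator competes on every group with the best rule for that group. Its regret is at most of order $\kappa(\kappa+\log m)$, where $\kappa=\log n/\log\log n$. A refined form of this bound and a matching lower bound determine the minimax regret, up to constant factors, for all $m$ and all large $n$.

## 1. Introduction

Empirical Bayes methods improve total accuracy by letting many estimation problems learn from one another. In the compound decision problem of Robbins (1951), one estimates $n$ normal means and competes with an oracle that knows them but must apply the same rule to every observation. For bounded means, the total regret can be made polylogarithmic in $n$ (Jiang and Zhang, 2009; see also Ignatiadis and Kankanala, 2026). It cannot be of smaller order than $(\log n/\log\log n)^2$ (Polyanskiy and Wu, 2021).

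These guarantees say nothing about subpopulations. If half of the means equal $1$ and half equal $-1$, the pooled oracle has linear risk on each half, while the oracle of that half has none. Should the estimate for a school borrow from all schools, from those of its district, or from those of its size? This question of *relevance* goes back at least to Efron and Morris (1973), and is discussed by Efron (2010, Chapter 10; 2019). Existing answers combine candidate groupings (George, 1986), treat disjoint bins separately (Weinstein et al., 2018), or model the effect of covariates (Ignatiadis and Wager, 2019). They control the total risk, or the risks on the cells of one partition.

Splitting the coordinates according to their group memberships does not solve the problem. The cells may be singletons, and estimating them separately gives linear regret even when all means are equal.

Multi-group learning asks for one predictor that competes with the best benchmark on each of many overlapping groups (Blum and Lykouris, 2020; Rothblum and Yona, 2021; Tosh and Hsu, 2022). That theory relies on observed losses, whereas here no mean is ever revealed. This paper determines what the same requirement costs in the compound decision problem.

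### 1.1 The problem

Fix a known $h>0$. We observe independent variables $X_i\sim\mathcal N(\theta_i,1)$, for $i\in[n]$, where $\theta\in[-h,h]^n$ is deterministic and unknown. A family $\mathcal G$ of $m$ nonempty subsets of $[n]$ is given in advance.

The risk of a rule $\delta:\mathbb R\to\mathbb R$ at a mean $\vartheta$ is $r(\delta,\vartheta)=\mathbb E(\delta(\vartheta+Z)-\vartheta)^2$, with $Z$ standard normal. The regret of a possibly randomized estimator $\hat\theta$ on a group $g$ is
$$
\operatorname{Reg}_g(\hat\theta,\theta)=\sum_{i\in g}\mathbb E(\hat\theta_i-\theta_i)^2-\min_\delta\sum_{i\in g}r(\delta,\theta_i).
$$
The minimizing rule changes with $g$, while each coordinate receives only one estimate. The minimax regrets are
$$
\mathfrak R(\mathcal G)=\inf_{\hat\theta}\ \sup_\theta\ \max_{g\in\mathcal G}\operatorname{Reg}_g(\hat\theta,\theta),
\qquad
\mathfrak R(n,m)=\max_{1\le|\mathcal G|\le m}\mathfrak R(\mathcal G).
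$$
We formalize the relevance question as follows:

> Can the regret be polylogarithmic on all groups at once, and what is the order of $\mathfrak R(n,m)$?

To our knowledge, no nontrivial regret bound was available for general overlapping families.

**Notation.** Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $h$ and may change between occurrences. We write $\asymp$ for equality up to such constants, and set
$$
L=1+\log m,\qquad \kappa(t)=\min\{k\in\mathbb N:\ k\ge1,\ k^k\ge t\}.
$$
Thus $\kappa(t)\sim\log t/\log\log t$ as $t\to\infty$.

### 1.2 Outline and contributions

Section 2 recalls the classical tools. Sections 3 and 4 prove that, for all $m$ and all large $n$,
$$
\mathfrak R(n,m)\asymp\min\bigl\{n,\ \kappa(n)^2+L\,\kappa(n/L)\bigr\}.
$$

**One estimator for all groups.** Theorem 6 gives the upper bound, with $|g|$ in place of $n$ on each group $g$. In particular, $n^{1/\log\log n}$ arbitrary groups can be handled at the rate of a single one. We run sleeping experts on Stein's risk estimate, which we show satisfies a Bernstein condition with constant of order $\kappa$.

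**The price of overlap.** If each mean were revealed after being estimated, combining $m$ rules would cost $O(\log m)$. Theorem 8 shows that the additional factor $\kappa$ is necessary here. By Theorem 9, it already appears for disjoint blocks together with their union, which is the classical choice between pooling and separating.

**Side information.** Section 5 treats groups defined by covariates. For the family of all intervals of $[n]$, the minimax regret is of order $\log^2 n/\log\log n$.

## 2. Reminder on Bayes rules, Stein's estimate, and sleeping experts

**Bayes rules.** Let $\mathcal P$ be the set of probability measures on $[-h,h]$. Let $\varphi$ be the standard normal density and $\varphi_\vartheta=\varphi(\cdot-\vartheta)$. Under a prior $\mu\in\mathcal P$, the marginal density and the posterior mean are
$$
f_\mu=\varphi M_\mu,\qquad \delta_\mu=\frac{M_\mu'}{M_\mu},\qquad\text{where}\quad M_\mu(x)=\int e^{\vartheta x-\vartheta^2/2}\,\mu(d\vartheta).
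$$
As $\delta_\mu'$ is the posterior variance,
$$
e^{-h|x|-h^2/2}\le M_\mu(x)\le e^{h|x|},\qquad |\delta_\mu|\le h,\qquad 0\le\delta_\mu'\le h^2. \tag{1}
$$
Write $\|u\|_\mu^2=\int u^2f_\mu$ and $r(\delta,\mu)=\int r(\delta,\vartheta)\mu(d\vartheta)$. Every rule satisfies
$$
r(\delta,\mu)=r(\delta_\mu,\mu)+\|\delta-\delta_\mu\|_\mu^2. \tag{2}
$$
For $I\subseteq[n]$, let $\mu_I$ be the empirical distribution of $(\theta_i)_{i\in I}$, with $\mu_\emptyset$ the point mass at $0$. By (2), the oracle rule of a group $g$ is $\delta_{\mu_g}$.

**Stein's estimate.** The function $S_\mu(x)=(\delta_\mu(x)-x)^2+2\delta_\mu'(x)-1$ satisfies, for every $\vartheta$ (Stein, 1981),
$$
\int S_\mu\varphi_\vartheta=r(\delta_\mu,\vartheta). \tag{3}
$$
With $D=\delta_\nu-\delta_\mu$ and $a=6h^2+4h$, we get from (1) that
$$
S_\nu-S_\mu=(\delta_\mu+\delta_\nu-2x)D+2D',\qquad |S_\nu(x)-S_\mu(x)|\le a(1+|x|). \tag{4}
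$$

**Sleeping experts.** Each expert is active on some rounds only (Freund et al., 1997). On these rounds, its weight is multiplied by $e^{\eta\Delta}$, where $\Delta$ is the learner's loss minus its own. If the total weight of the $m$ experts never grows, the regret against this expert is at most $(\log m)/\eta$. Following Chernov and Vovk (2009), we give each expert its own rate $\eta$ and choose predictions so as to control the total weight.

## 3. Overlapping groups: upper bounds on regret

We first combine fixed priors, one per group, and then learn these priors from the data.

### 3.1 A Bernstein condition for Stein's estimate

The difference (4) involves $D'$, whereas the excess risk (2) only controls $D$. For two Bayes rules, this costs a slowly growing factor.

**Lemma 1 (Bernstein condition).** *Let $\mu,\nu\in\mathcal P$, let $X$ have density $f_\mu$, and let $W=S_\nu(X)-S_\mu(X)$. Then $\mathbb EW\ge0$ and, for every integer $k\ge1$,*
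$$
\mathbb EW^2\le C\bigl(k\,\mathbb EW+k^{-k}\bigr).
$$

**Proof sketch.** We have $D=Q/(M_\mu M_\nu)$, where $Q$ is the Laplace transform of a compactly supported signed measure. Up to a squared error of order $k^{-k}$, the function $Q$ is a polynomial of degree $2k$. Differentiation multiplies the relevant norm of such a polynomial by at most $C\sqrt k$. See Appendices A and B.1. ∎

We use the lemma in exponential form, as an approximate central condition in the sense of van Erven et al. (2015). The proof is also in Appendix B.1.

**Corollary 2.** *There is $c_0\in(0,1/(2a)]$, depending only on $h$, such that for all $\mu,\nu\in\mathcal P$ and all integers $k\ge1$,*
$$
\int\exp\Bigl(\frac{c_0}{k}\bigl(S_\mu-S_\nu-k^{-k}\bigr)\Bigr)f_\mu\le1 .
$$

### 3.2 Aggregation of one prior per group

**The procedure.** Its inputs are a set $I\subseteq[n]$ and a prior $\nu_g\in\mathcal P$ for each group. Put
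$$
k_g=\kappa(|g|/L),\qquad \eta_g=c_0/k_g,\qquad \varepsilon_g=k_g^{-k_g}\le L/|g|,
$$
and define
$$
F_{i,g}(\mu,x)=\exp\Bigl(\mathbf 1\{i\in g\}\,\eta_g\bigl(S_\mu(x)-S_{\nu_g}(x)-\varepsilon_g\bigr)\Bigr).
$$
Let $\Theta$ be the regular grid of $n+1$ points from $-h$ to $h$, and let $T=\lceil n^2\log(n+1)\rceil$. Start with weights $w_g=1$. For each $i\in I$, in increasing order, do the following.

1. Define
$$
U(\mu,\vartheta)=\frac{\sum_g w_g\int F_{i,g}(\mu,x)\varphi_\vartheta(x)\,dx}{\sum_g w_g}.
$$
2. Let $\mu^{(1)}$ be uniform on $\Theta$. For $t<T$, let $\mu^{(t+1)}(\vartheta)\propto\mu^{(t)}(\vartheta)\exp\bigl(U(\mu^{(t)},\vartheta)/n\bigr)$.
3. Draw $\tau$ uniformly from $[T]$, set $\hat\mu_i=\mu^{(\tau)}$, and output $\hat\theta_i=\delta_{\hat\mu_i}(X_i)$.
4. Multiply each weight $w_g$ by $F_{i,g}(\hat\mu_i,X_i)$.

Step 2 solves a zero-sum game against the unknown mean by multiplicative weights, as in Freund and Schapire (1999).

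**Theorem 3 (Aggregation).** *For all $\theta\in[-h,h]^n$, all deterministic inputs, and all $g\in\mathcal G$,*
$$
\sum_{i\in I\cap g}\mathbb E(\hat\theta_i-\theta_i)^2\le\sum_{i\in I\cap g}r(\delta_{\nu_g},\theta_i)+C\,L\,\kappa(|g|/L).
$$

**Proof.** *Step 1: one round.* By (4), $0<F_{i,g}(\mu,x)\le e^{1+|x|}$. Hence there is a constant $C_1$ such that $0\le U\le C_1$ and $U(\mu,\cdot)$ is $C_1$-Lipschitz on $[-h,h]$. Corollary 2 gives
$$
\int U(\mu,\vartheta)\,\mu(d\vartheta)\le1\qquad\text{for every }\mu\in\mathcal P.
$$
The regret bound for exponential weights (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2) then yields, for every $\vartheta\in\Theta$,
$$
\sum_{t=1}^T U(\mu^{(t)},\vartheta)\le T+n\log(n+1)+\frac{TC_1^2}{8n}.
$$
By the choice of $T$ and the Lipschitz property,
$$
\frac1T\sum_{t=1}^T U(\mu^{(t)},\vartheta)\le1+\frac Cn\qquad\text{for all }\vartheta\in[-h,h]. \tag{5}
$$

*Step 2: all rounds.* The observation $X_i$ is independent of the past and of $\tau$. By (5) at $\vartheta=\theta_i$, each round multiplies the total weight by at most $1+C/n$ in conditional expectation. The final weights therefore satisfy $\mathbb Ew_g\le e^Cm$. By Jensen's inequality,
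$$
\eta_g\sum_{i\in I\cap g}\mathbb E\bigl[S_{\hat\mu_i}(X_i)-S_{\nu_g}(X_i)-\varepsilon_g\bigr]=\mathbb E\log w_g\le C+\log m.
$$
Since $\hat\mu_i$ and $X_i$ are independent, (3) gives $\mathbb ES_{\hat\mu_i}(X_i)=\mathbb E(\hat\theta_i-\theta_i)^2$ and $\mathbb ES_{\nu_g}(X_i)=r(\delta_{\nu_g},\theta_i)$. Divide by $\eta_g$ and use $|g|\varepsilon_g\le L$. ∎

**Discussion.** Sun et al. (2026) combine sleeping experts with a Bernstein condition to get fast rates in supervised multi-group learning. Their condition concerns the true distribution, and implies that no mixture of experts beats the oracle of a group on that group. This cannot be assumed here, because a subgroup may have its own distribution of means. Lemma 1 concerns only the distribution $f_\mu$ under which the played rule is Bayes, and the game in Step 2 of the procedure transfers it to every value of the mean.

For total risk, Stein's estimate has been used to aggregate projection estimators (Leung and Barron, 2006) and to fit priors (Ghosh et al., 2025).

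### 3.3 The estimator and the main result

**The estimator.** Assign each coordinate to $I_1$ or $I_2$ by an independent fair coin. For each $g$ and $j\in\{1,2\}$, let $\nu_g^j$ maximize $\sum_{i\in I_j\cap g}\log f_\nu(X_i)$ over $\nu\in\mathcal P$, up to an additive error of $1$. Run the procedure of Section 3.2 on $I_2$ with the priors $\nu_g^1$, and on $I_1$ with the priors $\nu_g^2$.

The analysis needs two facts about a single group. Write $\mathsf H^2(\mu,\nu)=\int(\sqrt{f_\mu}-\sqrt{f_\nu})^2$.

**Lemma 4.** *For all $\mu,\nu\in\mathcal P$ and all integers $k\ge1$,*
$$
\|\delta_\nu-\delta_\mu\|_\mu^2\le C\bigl(k\,\mathsf H^2(\mu,\nu)+k^{-k}\bigr).
$$

**Lemma 5.** *Let $I$ be a fixed set of $N\ge1$ coordinates. If an estimator $\hat\nu\in\mathcal P$ satisfies $\sum_{i\in I}\log(f_{\hat\nu}/f_{\mu_I})(X_i)\ge-1$, then $\mathbb E\,\mathsf H^2(\hat\nu,\mu_I)\le C\kappa(N)/N$.*

Lemma 4 is the regret–Hellinger inequality of Chen and Wu (2026). Versions of Lemma 5 with additional logarithms are classical (Zhang, 2009). We prove both in Appendix B in the form we need.

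**Theorem 6 (Upper bound).** *For every family $\mathcal G$ of $m$ groups, the estimator above satisfies, for all $\theta\in[-h,h]^n$ and all $g\in\mathcal G$,*
$$
\operatorname{Reg}_g(\hat\theta,\theta)\le C\min\bigl\{|g|,\ \kappa(|g|)^2+L\,\kappa(|g|/L)\bigr\}.
$$

**Proof sketch.** The two halves of $g$ have nearly the same empirical distribution. By Lemmas 4 and 5, the rule learned on one half has regret $O(\kappa(|g|)^2)$ on the other. Theorem 3 adds the second term. See Appendix B.4. ∎

**Computation.** The aggregation evaluates $O(mn^4\log n)$ one-dimensional integrals. An error of $1/n$ in each only changes the constant in (5). Each likelihood step is a concave maximization, and restricting it to a grid of mesh $1/(2n(h+\max_i|X_i|))$ loses at most $1/2$. The expected number of arithmetic operations is thus polynomial in $n$ and $m$. If running time is not a concern, $\mathbb E[\hat\theta\mid X]$ is a deterministic estimator with the same guarantee.

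## 4. Overlapping groups: lower bounds on regret

The lower bounds use two priors that are hard to distinguish although their Bayes rules are comparatively far apart.

**Lemma 7.** *For every $t\ge1$ there are $\mu_0,\mu_+,\mu_-\in\mathcal P$ and a function $u$ such that $f_{\mu_\pm}=(1\pm u)f_{\mu_0}$ and*
$$
|u|\le\frac12,\qquad \|u\|_{\mu_0}^2\le\frac1t,\qquad \|\delta_{\mu_+}-\delta_{\mu_-}\|_{\mu_0}^2\ge c\,\frac{\kappa(t)}t .
$$

**Theorem 8 (Minimax regret).** *There is $n_0$, depending only on $h$, such that for all $n\ge n_0$ and $m\ge1$,*
$$
\mathfrak R(n,m)\asymp\min\bigl\{n,\ \kappa(n)^2+L\,\kappa(n/L)\bigr\}.
$$

**Proof sketch.** Theorem 6 gives the upper bound, and the lower bound $\kappa(n)^2$ is due to Polyanskiy and Wu (2021). For the other term, take about $m/2$ well-separated bipartitions of $[n]$. Draw the means from $\mu_+$ and $\mu_-$ on the two sides of a hidden one. For $t$ of order $n/L$, the bipartition cannot be identified, and each coordinate costs about $\kappa(t)/t$. See Appendix C. ∎

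The second term does not require a complicated pattern of overlaps.

**Theorem 9 (Pooling versus separating).** *Suppose that $\mathcal G$ contains $J\ge2$ disjoint groups of a common size $s\ge\log J$, together with their union. Then*
$$
\mathfrak R(\mathcal G)\ge c\,(\log J)\,\kappa(s/\log J).
$$

For the $J$ disjoint groups alone, separate estimation has regret $O(\kappa(s)^2)$ for every $J$. The dependence on $J$ comes entirely from the one additional group.

## 5. Extensions

**Groups defined by covariates.** Suppose that coordinate $i$ carries a fixed covariate $z_i$. Let $\mathcal G$ consist of the nonempty sets $\{i:z_i\in A\}$, where $A$ ranges over a class of VC dimension $v\ge1$.

**Corollary 10.** *For $n\ge16$, the regret on every group is at most $Cv\log^2n/\log\log n$. For the family of all intervals of $[n]$, we have $\mathfrak R(\mathcal G)\asymp\log^2n/\log\log n$.*

**Proof.** Sauer's lemma gives $m\le(n+1)^v$, so Theorem 6 yields the upper bounds. For intervals, apply Theorem 9 with $J=s=\lfloor\sqrt n\rfloor$. ∎

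Regrets add over disjoint groups. Hence, for every partition of $[n]$ into $p$ groups, the total risk is within $Cpv\log^2n/\log\log n$ of that of the oracle using the best rule on each cell. The estimator knows neither the partition nor $p$.

**Scope.** Our results concern expected loss, bounded means and a common known variance. We have not tracked the dependence of the constants on $h$.

---

# Appendices

Appendix A proves the analytic inequality behind Lemmas 1 and 4. Appendix B completes the proofs of Section 3, and Appendix C proves the lower bounds. We repeatedly use the following consequence of the Cauchy–Schwarz inequality: for $\beta\ge0$ and $q\ge1$,
$$
\int|x|^qe^{\beta|x|}\varphi(x)\,dx\le(C_\beta\,q)^{q/2}. \tag{6}
$$

## A. A weighted inequality for Laplace transforms

The method of this appendix, polynomial approximation followed by a weighted Markov–Bernstein inequality, is that of Chen and Wu (2026).

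**Lemma 11.** *Let $b\ge1$. Let $\omega=e^{-V}$, where $V$ is continuously differentiable, $|V'(x)-x|\le b$ for all $x$, and $\omega(0)\le b$. Let $Q(x)=\int e^{sx}\lambda(ds)$, where $\lambda$ is a signed measure on $[-b,b]$ of total variation at most $b$. Then, for every integer $k\ge1$,*
$$
\int(Q'^2+x^2Q^2)\,\omega\le C_b\Bigl(k\int Q^2\omega+k^{-k}\Bigr).
$$

**Proof.** Norms and inner products are those of $L^2(\omega)$. The assumptions imply $\omega(x)\le b\,e^{b|x|-x^2/2}$, which justifies the integrations by parts below. Put $\zeta(x)=V'(x)-x$.

*Step 1: polynomials.* Let $p_0,p_1,\dots$ be the orthonormal polynomials with positive leading coefficients, and let $\alpha_j=\langle xp_j,p_{j-1}\rangle>0$. For $i<j$, integration by parts gives
$$
\langle p_j',p_i\rangle=\langle p_j,V'p_i-p_i'\rangle=\alpha_j\mathbf 1\{i=j-1\}+\langle p_j,\zeta p_i\rangle .
$$
Comparing leading coefficients shows that $\langle p_j',p_{j-1}\rangle=j/\alpha_j$. Thus $\alpha_j\le j/\alpha_j+b$, and so $\alpha_j\le\sqrt j+b$.

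Let $P=\sum_{j\le d}c_jp_j$, with $d\ge1$. For $i<d$,
$$
\langle P',p_i\rangle=\alpha_{i+1}c_{i+1}+\Bigl\langle\sum_{j>i}c_jp_j,\ \zeta p_i\Bigr\rangle,
$$
and the last term is at most $b\|P\|$ in absolute value. Therefore
$$
\|P'\|\le(\sqrt d+b+b\sqrt d)\|P\|\le3b\sqrt d\,\|P\|.
$$
Another integration by parts gives $\|xP\|^2=\|P\|^2+\langle xP,2P'-\zeta P\rangle$. Hence
$$
\|xP\|\le2\|P'\|+(b+1)\|P\|\le8b\sqrt d\,\|P\|.
$$

*Step 2: approximation.* Let $P$ be the Taylor polynomial of $Q$ at $0$ of degree $d=2k$, and let $R=Q-P$. Then
$$
|R(x)|\le b\,\frac{(b|x|)^{d+1}}{(d+1)!}e^{b|x|},\qquad |R'(x)|\le b^2\,\frac{(b|x|)^d}{d!}e^{b|x|}.
$$
By (6) and $d!\ge(d/e)^d$,
$$
d\|R\|^2+\|R'\|^2+\|xR\|^2\le (C_b')^d\,d^{-d}\le C_b''\,k^{-k}.
$$
Step 1 gives $\|Q'\|+\|xQ\|\le11b\sqrt d\,(\|Q\|+\|R\|)+\|R'\|+\|xR\|$. Squaring proves the claim. ∎

## B. Proofs of the upper bounds of Section 3

### B.1 Proofs of Lemma 1 and Corollary 2

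Set
$$
Q=M_\nu'M_\mu-M_\mu'M_\nu,\qquad \omega=\frac{f_\mu}{(M_\mu M_\nu)^2}.
$$
The function $Q$ is the Laplace transform of a signed measure on $[-2h,2h]$ of total variation at most $2h$. Moreover, $-(\log\omega)'=x+\delta_\mu+2\delta_\nu$ and $\omega(0)\le e^{3h^2/2}$. So Lemma 11 applies with some $b$ depending only on $h$.

We have $D=Q/(M_\mu M_\nu)$ and $D'=Q'/(M_\mu M_\nu)-(\delta_\mu+\delta_\nu)D$. By (4),
$$
S_\nu-S_\mu=\frac{2Q'-(2x+\delta_\mu+\delta_\nu)Q}{M_\mu M_\nu}.
$$
Consequently, $\mathbb EW^2\le12\int(Q'^2+x^2Q^2+h^2Q^2)\omega$. By (2) and (3), $\mathbb EW=\|D\|_\mu^2=\int Q^2\omega$. Lemma 11 now gives Lemma 1.

For the corollary, let $\eta=c_0/k$ with $c_0\le1/(2a)$. By (4), we have $\eta|W|\le1$ when $|X|\le k$, and $\eta|W|\le1+|X|$ always. Using (1),
$$
\mathbb E\bigl[W^2e^{\eta|W|}\mathbf 1\{|X|>k\}\bigr]\le Ce^{-k^2/4}\le Ck^{-k}.
$$
The inequality $e^{-y}\le1-y+y^2e^{|y|}/2$ and Lemma 1 give a constant $C_2$, independent of $c_0$, such that
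$$
\mathbb Ee^{-\eta W}\le1-\eta\,\mathbb EW+C_2\eta^2\bigl(k\,\mathbb EW+k^{-k}\bigr).
$$
If also $c_0\le1/C_2$, the right-hand side is at most $1+\eta k^{-k}\le\exp(\eta k^{-k})$. ∎

### B.2 Proof of Lemma 4

Take $Q=M_\nu-M_\mu$, $M=M_\mu+M_\nu$ and $\omega=\varphi/M$. By (1), Lemma 11 applies. With $D=\delta_\nu-\delta_\mu$, we have the identity $2Q'=DM+(\delta_\mu+\delta_\nu)Q$. Hence
$$
\|D\|_\mu^2\le\int D^2M\varphi\le8\int(Q'^2+h^2Q^2)\omega\le C\Bigl(k\int Q^2\omega+k^{-k}\Bigr).
$$
Finally, $\int Q^2\omega=\int(f_\nu-f_\mu)^2/(f_\mu+f_\nu)\le2\mathsf H^2(\mu,\nu)$. ∎

### B.3 Proof of Lemma 5

We use the standard localization argument for convex models (van de Geer, 2000). Since $\mathsf H^2\le2$, we may assume that $N$ exceeds a constant depending on $h$.

Write $\mu=\mu_I$ and $\|\cdot\|=\|\cdot\|_\mu$. Let $\mathsf P_Nu=N^{-1}\sum_{i\in I}u(X_i)$ and $\mathsf Pu=\int uf_\mu$, so that $\mathbb E\,\mathsf P_Nu=\mathsf Pu$. For $\nu\in\mathcal P$, put $u_\nu=f_\nu/f_\mu-1$. Then $u_\nu>-1$, $\mathsf Pu_\nu=0$ and $\mathsf H^2(\nu,\mu)\le\|u_\nu\|^2$.

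*Step 1: finite-dimensional approximation.* Let $d=3\kappa(N)$, and note that $C^d=N^{o(1)}$. Let $\mathcal V$ be the space of functions $p/M_\mu$, where $p$ is a polynomial of degree less than $d$. Expanding $M_\nu-M_\mu$ at $0$ gives $v_\nu\in\mathcal V$ with
$$
|u_\nu-v_\nu|\le\Gamma,\qquad \Gamma(x)=\frac{2(h|x|)^de^{h|x|}}{d!\,M_\mu(x)}.
$$
By (1) and (6), $\mathsf P\Gamma^4\le C^dd^{-2d}\le C^dN^{-6}\le N^{-4}$.

Let $\Phi=(p_j/M_\mu)_{j\le d}$ be an orthonormal basis of $\mathcal V$ in $L^2(f_\mu)$. By Cauchy–Schwarz, $\int|p_j|\varphi\le1$. Gaussian hypercontractivity states that $\|p\|_{L^q(\varphi)}\le(q-1)^{d/2}\|p\|_{L^2(\varphi)}$ for $q\ge2$ and $\deg p\le d$. With Hölder's inequality, it gives $\|p\|_{L^8(\varphi)}\le C^d\|p\|_{L^1(\varphi)}$. Thus
$$
\mathsf P(p_j/M_\mu)^4\le\Bigl(\int p_j^8\varphi\Bigr)^{1/2}\Bigl(\int M_\mu^{-6}\varphi\Bigr)^{1/2}\le C^d.
$$
With $|\Phi|$ the Euclidean norm, the quantity $\Lambda=(\mathsf P|\Phi|^4)^{1/4}$ therefore satisfies $1\le\Lambda\le N^{o(1)}$.

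*Step 2: curvature.* Fix $\rho$ with $32/N\le\rho^2\le N^{-1/4}$, and let $\psi(y)=\log(1+y/2)$. If $\|u_\nu\|\le\rho$, then $\|v_\nu\|\le2\rho$ and $|u_\nu|\le2\rho|\Phi|+\Gamma$. Hence $(\mathsf Pu_\nu^4)^{1/4}\le3\Lambda\rho$ and $\mathsf P|u_\nu|^3\le9\Lambda^2\rho^3$. Since $\psi(y)\le y/2-y^2/8+y^3/24$ and $\Lambda^2\rho\le1/6$,
$$
\mathsf P\psi(u_\nu)\le-\rho^2/16\qquad\text{whenever }\|u_\nu\|=\rho.
$$

Suppose that $\|u_{\hat\nu}\|\ge\rho$. Choose $s\in(0,1]$ such that $\nu=(1-s)\mu+s\hat\nu$ has $\|u_\nu\|=\rho$. By concavity,
$$
\mathsf P_N\psi(u_\nu)\ge\frac s2\,\mathsf P_N\log(1+u_{\hat\nu})\ge-\frac1N.
$$
It follows that
$$
Y:=\sup_{\|u_\nu\|\le\rho}\bigl|(\mathsf P_N-\mathsf P)\psi(u_\nu)\bigr|\ge\rho^2/32 .
$$

*Step 3: fluctuations.* The function $\psi$ is $1$-Lipschitz on $[-1,\infty)$ and vanishes at $0$. Let $\xi_i$ be independent random signs. Symmetrization and contraction (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12) require only independence of the $X_i$, and give
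$$
\mathbb EY^4\le4^4\,\mathbb E\sup_{\|u_\nu\|\le\rho}\Bigl|\frac1N\sum_i\xi_iu_\nu(X_i)\Bigr|^4
\le C\rho^4\,\mathbb E\Bigl|\frac1N\sum_i\xi_i\Phi(X_i)\Bigr|^4+C\,\mathsf P\Gamma^4 .
$$
Furthermore,
$$
\mathbb E\Bigl|\sum_i\xi_i\Phi(X_i)\Bigr|^4\le3\,\mathbb E\Bigl(\sum_i|\Phi(X_i)|^2\Bigr)^2\le3(N^2d^2+N\Lambda^4)\le6N^2d^2.
$$
So $\mathbb EY^4\le C\rho^4d^2/N^2$. By Step 2 and Markov's inequality,
$$
\mathbb P\bigl(\|u_{\hat\nu}\|^2\ge y\bigr)\le\frac{Cd^2}{N^2y^2}\qquad\text{for }32/N\le y\le N^{-1/4}.
$$
Integrating this bound and using $\mathsf H^2\le2$,
$$
\mathbb E\,\mathsf H^2(\hat\nu,\mu)\le\frac{32d}N+\int_{32d/N}^\infty\frac{Cd^2}{N^2y^2}\,dy+\frac{2Cd^2}{N^{3/2}}\le\frac{Cd}N.\qquad∎
$$

### B.4 Proof of Theorem 6

All estimates lie in $[-h,h]$, so the regret is at most $4h^2|g|$. For the other bound, write $N=|g|$ and $g_j=I_j\cap g$.

*Step 1: the prior learned on one half fits the other.* Condition on $|g_j|=s\ge1$. Then $g_j$ is a uniform $s$-subset of $g$. Sampling without replacement does not increase the variance of an average, so
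$$
\mathbb E\bigl(f_{\mu_{g_j}}(x)-f_{\mu_g}(x)\bigr)^2\le\frac1s\int\varphi_\vartheta(x)^2\mu_g(d\vartheta)\le\frac{f_{\mu_g}(x)}s\max_{|\vartheta|\le h}\varphi_\vartheta(x).
$$
Dividing by $f_{\mu_g}$ and integrating gives $\mathbb E\,\mathsf H^2(\mu_{g_j},\mu_g)\le(1+h)/s$. Lemma 5, applied conditionally on the split, gives $\mathbb E\,\mathsf H^2(\nu_g^j,\mu_{g_j})\le C\kappa(N)/s$.

Both quantities are at most $C\kappa(N)/(s+1)$, and this remains true for $s=0$. Since $\mathbb E[1/(|g_j|+1)]\le2/N$, the triangle inequality yields
$$
\mathbb E\,\mathsf H^2(\nu_g^1,\mu_{g_2})\le C\kappa(N)/N. \tag{7}
$$

*Step 2: conclusion.* By (2), and by Lemma 4 with $k=\kappa(N)$,
$$
\sum_{i\in g_2}\bigl(r(\delta_{\nu_g^1},\theta_i)-r(\delta_{\mu_g},\theta_i)\bigr)
\le|g_2|\,\bigl\|\delta_{\nu_g^1}-\delta_{\mu_{g_2}}\bigr\|_{\mu_{g_2}}^2
\le CN\kappa(N)\,\mathsf H^2(\nu_g^1,\mu_{g_2})+C.
$$
Apply Theorem 3 conditionally on the split and on $(X_i)_{i\in I_1}$. Together with (7), this gives
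$$
\mathbb E\sum_{i\in g_2}\bigl((\hat\theta_i-\theta_i)^2-r(\delta_{\mu_g},\theta_i)\bigr)\le C\kappa(N)^2+CL\,\kappa(N/L).
$$
The same bound holds for $g_1$, and the two left-hand sides add up to $\operatorname{Reg}_g(\hat\theta,\theta)$. ∎

## C. Proofs of the lower bounds of Section 4

We abbreviate the subscripts $\mu_0,\mu_+,\mu_-$ to $0,+,-$, and write $D=\delta_+-\delta_-$.

### C.1 Proof of Lemma 7

Let $k=\max\{\lceil h^2\rceil,\lfloor\kappa(t)/2\rfloor\}$, so that $k\ge\kappa(t)/3$, and let $d=k+1$. Let $\mu_0$ be uniform on the points $\vartheta_j=jh/d$, for $0\le j\le d$. For $q\in\mathbb R^{d+1}$, define
$$
v=\frac{\sum_jq_j\varphi_{\vartheta_j}}{\sum_j\varphi_{\vartheta_j}},\qquad y=v\sqrt{M_0}.
$$
We require that $\sum_jq_j=0$, and that $y$ be orthogonal in $L^2(\varphi)$ to all polynomials of degree less than $k$. These are $k+1$ homogeneous linear equations in $k+2$ unknowns. Fix a solution with $\max_j|q_j|=1$. Then $|v|\le1$, and $|v'|\le h$ because $v'$ is a posterior covariance.

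*Step 1: the derivative is large.* The Hermite expansion of $y$ has no term of degree less than $k$, so $\int y'^2\varphi\ge k\int y^2\varphi=k\|v\|_0^2$. Since $y'=(v'+v\delta_0/2)\sqrt{M_0}$,
$$
\|v'\|_0\ge(\sqrt k-h/2)\|v\|_0\ge\frac{\sqrt k}2\|v\|_0. \tag{8}
$$

*Step 2: the function is not too small.* Choose $j$ with $|q_j|=1$. Let $P$ be the polynomial of degree $d$ that equals $1$ at $\vartheta_j$ and $0$ at the other points. For complex $z$,
$$
|P(z)|\le\frac{(|z|+h)^d}{(h/d)^d\,j!\,(d-j)!}\le\bigl(2e(1+|z|/h)\bigr)^d.
$$
Put $\tilde P(x)=\mathbb EP(x+\mathrm iZ)$, with $Z$ standard normal. Rotation invariance of the complex Gaussian law gives $\int\tilde P\varphi_\vartheta=P(\vartheta)$. By (6), $\|\tilde P\|_0^2\le(Cd)^d$. Therefore
$$
\frac1{d+1}=\Bigl|\int\tilde P\,vf_0\Bigr|\le(Cd)^{d/2}\|v\|_0 .
$$
As $t\to\infty$, we have $(d+1)^2(Cd)^d=t^{1/2+o(1)}$, and $d$ stays bounded when $t$ does. Hence there is a constant $c_1\in(0,1]$ such that $\|v\|_0^2\ge4c_1/t$ for all $t\ge1$.

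*Step 3: scaling.* Choose $\gamma\le1/2$ such that $u=\gamma v$ has $\|u\|_0^2=c_1/t$. Let $\mu_\pm$ give mass $(1\pm\gamma q_j)/(d+1)$ to $\vartheta_j$. Then $f_\pm=(1\pm u)f_0$, and
$$
D=\Bigl(\log\frac{1+u}{1-u}\Bigr)'=\frac{2u'}{1-u^2}.
$$
By (8), $\|D\|_0^2\ge4\|u'\|_0^2\ge c_1k/t$. ∎

### C.2 Proof of Theorem 8

*A reduction to random means.* Fix a family $\mathcal G$ and an estimator. Clipping and averaging do not increase any coordinate's risk, so we may assume that the estimator is deterministic and takes values in $[-h,h]^n$. Let $R=\sup_\theta\max_g\operatorname{Reg}_g(\hat\theta,\theta)$.

Draw the means independently from priors in $\mathcal P$, using a common prior $\mu$ on some group $g$. The oracle of $g$ is at least as good as $\delta_\mu$, and $\delta_\mu(X_i)=\mathbb E[\theta_i\mid X]$ for $i\in g$. Hence
$$
R\ge\sum_{i\in g}\mathbb E\bigl[(\hat\theta_i-\theta_i)^2-(\delta_\mu(X_i)-\theta_i)^2\bigr]=\sum_{i\in g}\mathbb E\bigl(\hat\theta_i-\delta_\mu(X_i)\bigr)^2. \tag{9}
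$$

*The first term.* Polyanskiy and Wu (2021, Theorem 1) prove the following for $g=[n]$ and all large $n$: for every estimator, the supremum over $\mu\in\mathcal P$ of the right-hand side of (9) is at least $c(\log n/\log\log n)^2$. Thus $\mathfrak R(n,m)\ge c\kappa(n)^2$. This settles the lower bound when $m<32$.

*The second term.* Let $m\ge32$ and $n\ge24$. We use pairs of complementary groups and Fano's inequality, as Sun et al. (2026, Appendix D.3) do for classification.

Put $J=\min\{\lfloor m/2\rfloor,\lceil e^{n/8}\rceil\}\ge16$. By the Gilbert–Varshamov bound, there are $J$ vectors in $\{-1,1\}^n$ at pairwise Hamming distance at least $n/4$. Let $\mathcal G$ consist of their nonempty level sets, so that $|\mathcal G|\le m$. Apply Lemma 7 with $t=4n/\log J$.

Draw $\sigma$ uniformly among these vectors, and then draw $\theta_i\sim\mu_{\sigma_i}$ independently. Applying (9) to the level sets of each vector gives
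$$
2R\ge\sum_{i=1}^n\mathbb E\bigl(\hat\theta_i-\delta_{\sigma_i}(X_i)\bigr)^2.
$$
Let $X_{-i}$ denote the observations other than $X_i$, and let $p_i=\mathbb P(\sigma_i=1\mid X_{-i})$. Given $(\sigma,X_{-i})$, the variable $X_i$ has density $f_{\sigma_i}\ge f_0/2$. For all reals $z,z_+,z_-$ and $p\in[0,1]$,
$$
p(z-z_+)^2+(1-p)(z-z_-)^2\ge p(1-p)(z_+-z_-)^2.
$$
The $i$-th term of the sum is therefore at least
$$
\frac{\|D\|_0^2}2\,\mathbb E[p_i(1-p_i)]=\frac{\|D\|_0^2}8\,\mathbb E\operatorname{Var}(\sigma_i\mid X_{-i})\ge\frac{\|D\|_0^2}8\,\mathbb E\operatorname{Var}(\sigma_i\mid X).
$$

Since $\operatorname{KL}(f_\pm\Vert f_0)\le\|u\|_0^2$, the mutual information between $\sigma$ and $X$ is at most $n/t=(\log J)/4$. By Fano's inequality, every decoder of $\sigma$ errs with probability at least $1/2$. The $J$ vectors are at Euclidean distance at least $\sqrt n$ from each other. The decoder that returns the vector nearest to $\mathbb E[\sigma\mid X]$ can therefore err only if $|\sigma-\mathbb E[\sigma\mid X]|^2\ge n/4$. This shows that $\sum_i\mathbb E\operatorname{Var}(\sigma_i\mid X)\ge n/8$, and so
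$$
R\ge\frac n{128}\|D\|_0^2\ge c\,(\log J)\,\kappa(4n/\log J).
$$
Either $L/2\le\log J\le L$ or $\log J\ge n/8$. In both cases, $R\ge c\min\{n,L\,\kappa(n/L)\}$. Combining this with the first term and with Theorem 6 completes the proof. ∎

### C.3 Proof of Theorem 9

Let $B_1,\dots,B_J$ be the disjoint groups, and define $R$ as above. Apply Lemma 7 with $t=8s/\log J$. Under $\mathbb P_0$, all means are drawn independently from $\mu_-$. Under $\mathbb P_j$, those of $B_j$ are drawn from $\mu_+$ instead.

By (9) applied to the union under $\mathbb P_0$, some $j$ satisfies $\sum_{i\in B_j}\mathbb E_0(\hat\theta_i-\delta_-(X_i))^2\le R/J$. Applying (9) to this $B_j$ under $\mathbb P_j$, we obtain
$$
2R\ge\sum_{i\in B_j}\Bigl(J\,\mathbb E_0\bigl(\hat\theta_i-\delta_-(X_i)\bigr)^2+\mathbb E_j\bigl(\hat\theta_i-\delta_+(X_i)\bigr)^2\Bigr).
$$
For fixed $X_{-i}$, view $\hat\theta_i$ as a function of $X_i$. Let $E_i$ be the event, depending only on $X_{-i}$, that $\|\hat\theta_i-\delta_-\|_0\ge\|D\|_0/2$. Outside $E_i$, we have $\|\hat\theta_i-\delta_+\|_0\ge\|D\|_0/2$. Since $f_\pm\ge f_0/2$, the $i$-th term is at least
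$$
\frac{\|D\|_0^2}8\bigl(J\,\mathbb P_0(E_i)+1-\mathbb P_j(E_i)\bigr).
$$

We have $\chi^2(f_+\Vert f_-)\le8\|u\|_0^2\le(\log J)/s$. The likelihood ratio of the observations thus has second moment at most $(1+(\log J)/s)^s\le J$ under $\mathbb P_0$. By Cauchy–Schwarz, $\mathbb P_j(E_i)^2\le J\,\mathbb P_0(E_i)$. As $p^2+1-p\ge3/4$ for all $p$,
$$
2R\ge\frac{3s}{32}\|D\|_0^2\ge c\,(\log J)\,\kappa(s/\log J).\qquad∎
$$
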